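# The Complexity of Supermartingale Certificates for the Two-Dimensional Random Walker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar and Sathiyanarayana showed that supermartingales and variants form a complete proof method for almost-sure termination under discrete probabilistic choice and bounded nondeterminism. Their showcase is an explicit supermartingale for the two-dimensional random walker. We determine how far this example extends.

Give the edges of the grid symmetric, polynomial-time computable weights between $1$ and a constant. Every such walker terminates almost surely, and all of them share one variant. If the weights at distance $r$ from the origin are $1+O(1/r)$, some supermartingale certificate is computable in polynomial time. We construct a walker with weights $1+r^{-1+o(1)}$ for which *every* certificate with rational values of polynomial bit-length is $\#\mathsf P$-hard under randomized reductions. Its real-valued certificates are all hard at infinitely many input lengths. Conversely, a $\#\mathsf P$ oracle suffices for every walker in the class. When the weights are given as a black box, we also prove an unconditional exponential lower bound. Throughout, a certificate is a function of the walker's position.

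## 1 Introduction

A probabilistic program is *almost-surely terminating* (AST) if it halts with probability $1$. Majumdar and Sathiyanarayana [12] gave a sound and relatively complete proof rule for this property. The rule asks for a variant $U$, which measures the distance to termination, and a supermartingale $V$, which prevents the execution from escaping to infinity. They also showed that the earlier rule of McIver et al. [13] is complete.

Completeness places $V$ in first-order arithmetic, but it does not say that $V$ can be evaluated in reasonable time. The examples are encouraging. For the symmetric walker on $\mathbb Z^2$, which had resisted earlier explicit proofs, [12] pairs the Manhattan distance with a short formula in the Euclidean norm. One may hope that programs close to this walker have similar certificates, at least when their termination is equally well understood.

We test this hope on walkers that choose an incident edge with probability proportional to its weight. If the weights lie between $1$ and a constant, termination follows from a classical energy estimate that uses only this bound. The Manhattan distance remains a variant. The only remaining task is to produce $V$, and we determine its cost. Running times are measured in the bit-length of the position, which is about $\log r$ at distance $r$ from the origin.

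*Lower Bounds.* On a line, a harmonic function is an affine function of the sum of the resistances to the left of the current point. If the resistances encode a truth table, this sum counts satisfying assignments. A certificate, however, need only be superharmonic, and it can use its slack to hide the count. In the plane, it can also trade curvature in one direction against curvature in the other.

We show that neither freedom suffices. Touching $V$ from below with paraboloids, we find many points near which $V$ is almost affine in the resistance coordinate. At these points, three values of $V$ reveal a count exactly. We do not need to recognize the good points, because the sum-check protocol rejects wrong answers.

*Upper Bounds.* When the weights are $1+O(1/r)$, we correct a radial function using only the weights within polylogarithmic distance. For general bounded weights, we solve a Poisson equation by a series with logarithmically many terms. The truncated series is a single exponential sum.

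*Other Related Work.* Supermartingale criteria for recurrence go back to Foster [5], and their necessity to Mertens et al. [15]. Menshikov et al. [14] construct many explicit examples, including functions for the planar walk. Recent work extends completeness to $\omega$-regular properties [1] and to continuous time [8]. Nachmias and Peres [16] show that every recurrent network has a potential tending to infinity. These existence theorems do not bound the cost of evaluating the function.

The closest negative result we know is due to Kordabad et al. [7], who exhibit a polynomial system with no polynomial certificate. That result excludes one template, whereas ours constrains every algorithm that evaluates a certificate. The $\Pi^0_2$-completeness of AST [6] concerns deciding termination, a question that is trivial in our class. We know of no earlier complexity lower bound for the certificates of these walkers.

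Our tools are borrowed. Sliding paraboloids is a form of the Alexandrov–Bakelman–Pucci method, as used by Cabré [3] and Savin [17]; Kuo and Trudinger [9] developed that method for difference inequalities. Resistance coordinates and correctors come from homogenization [2]. We also use Delmotte's Harnack inequality [4] and the sum-check protocol of Lund et al. [10].

*Contributions.* For symmetric weights between $1$ and a constant, we prove the following.

1. One walker with polynomial-time weights $1+r^{-1+o(1)}$ has only $\#\mathsf P$-hard certificates. The reduction is randomized. It works at all input lengths for rational certificates of polynomial bit-length, and at infinitely many lengths for arbitrary certificates (Theorem 3.4).
2. For each $\alpha<1$, a deterministic algorithm that evaluates certificates from black-box access to weights in $[1,1+(1+r)^{-\alpha}]$ needs time $r^{\Omega(1)}$ (Theorem 3.5).
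3. Polynomial-time weights $1+O(1/r)$ admit polynomial-time certificates, and all polynomial-time weights admit certificates in $\mathsf{FP}^{\#\mathsf P}$ (Theorems 4.2 and 4.3). Thus the decay exponent and the complexity class in (1) are both optimal.

## 2 Random Walkers and Their Certificates

### 2.1 Syntax and Semantics

For $z=(x,y)\in\mathbb Z^2$, put $|z|=\max(|x|,|y|)$. Let $S_n=\{z:|z|=n\}$ and $B(z,n)=\{w:|w-z|\le n\}$. We write $z\sim z'$ for nearest neighbors. For an edge $e=\{z,z'\}$, put $|e|=\min(|z|,|z'|)$. Polynomial time means time polynomial in $\log(2+|z|)$ or $\log(2+|e|)$.

**Definition 2.1 (Environments).** An *environment* assigns to each undirected edge $e$ a rational weight $c(e)\in[1,K]$, for some integer constant $K$. It is *efficient* if $c$ is computable in polynomial time. It is *$\alpha$-close* if $c(e)-1=O((1+|e|)^{-\alpha})$.

Every environment is $0$-close. The *walker* in $c$ is the following program.

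```
z := (1, 1)
while z ≠ (0, 0):
    z := a neighbor z', chosen with probability proportional to c(z, z')
```

Its behavior is described by the Laplacian

$$Lf(z)=\sum_{z'\sim z}c(z,z')\,\bigl(f(z')-f(z)\bigr).$$

A function $f$ does not increase in expectation at $z$ exactly when $Lf(z)\le0$. It is *harmonic* at $z$ if $Lf(z)=0$. We use standard facts about electrical networks from Lyons and Peres [11, Chapter 2].

**Lemma 2.2.** *The walker in any environment is AST from every starting point.*

*Proof.* Let $f(z)=\ln\ln(3+|z|)-\ln\ln3$. There are $8n+4$ edges between $S_n$ and $S_{n+1}$, so the energy of $f$ satisfies

$$\sum_{\{z,z'\}}c(z,z')\bigl(f(z)-f(z')\bigr)^2\le K\sum_{n\ge0}\frac{8n+4}{(n+3)^2\ln^2(n+3)}<\infty .$$

The functions $\max(0,1-f/t)$ have finite support and equal $1$ at the origin. Their energy tends to $0$ as $t\to\infty$. By Dirichlet's principle, the network is recurrent. ∎

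### 2.2 The Martingale Rule

For a program whose steps are all probabilistic, Rule 3.2 of [12] takes the following form.

> **Proof Rule (Martingale Rule [12]).** On an inductive invariant containing the initial state, find
>
> 1. a real function $V$ that is $0$ at the terminal state, positive elsewhere, and non-increasing in expectation;
> 2. a function $U$ into $\mathbb N$ that is $0$ at the terminal state.
>
> On each sublevel set $\{V\le t\}$, the function $U$ must be bounded. From the nonterminal states of that set, it must decrease with probability at least some $\epsilon_t>0$.

**Definition 2.3 (Certificates).** A *certificate* for an environment is a function $V:\mathbb Z^2\to\mathbb R$ with finite sublevel sets such that $V(0)=0$, and $V(z)>0$ and $LV(z)\le0$ for all $z\ne0$. It is *short* if its values are rationals whose bit-length is polynomial in $\log(2+|z|)$.

**Lemma 2.4.** *A function $V$ satisfies the Martingale Rule for the walker, together with some $U$, if and only if it is a certificate.*

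*Proof.* Every lattice point is reachable, so the invariant is $\mathbb Z^2$. Suppose that $(V,U)$ satisfies the rule. At each $z\neq0$, some edge decreases $U$. Following such edges leads to the origin, so $U(x,y)\ge|x|+|y|$. Since $U$ is bounded on the sublevel sets of $V$, these sets are finite.

Conversely, $U(x,y)=|x|+|y|$ decreases with probability at least $1/(4K)$, and it is bounded on finite sets. ∎

The rule of McIver et al. [13] also produces certificates. It requires a supermartingale $V$ that can drop by $d(V(z))$ in one step from $z$, where $d$ is positive and antitone. A point with $V(z)\le t$ is then within $t/d(t)$ steps of the origin.

*Remark 2.5.* We count a loop iteration as one step. Suppose instead that deterministic code computes the weights and resets its scratch variables before each loop test. The values of any valid $V$ at the loop head still form a certificate, by the same argument. Our lower bounds therefore apply to these control flow graphs as well.

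### 2.3 The Harnack Inequality

**Theorem 2.6 (Delmotte [4]).** *For each $K$ there is a constant $H$ with the following property in every environment with weights in $[1,K]$. If $n\ge1$ and $h$ is nonnegative on $B(z,2n+1)$ and harmonic on $B(z,2n)$, then $\max_{B(z,n)}h\le H\min_{B(z,n)}h$.*

The usual iteration of this theorem gives constants $C,\gamma>0$, depending only on $K$, such that every $h$ harmonic on $B(0,n)$ satisfies

$$|h(z)-h(0)|\le C\,(|z|/n)^\gamma\max_{B(0,n+1)}|h|\qquad(|z|\le n).\tag{1}$$

We need one further consequence.

**Lemma 2.7.** *Let $D\ge2$. Suppose that $v\ge0$ on $B(z,2D+1)$ and $Lv\le0$ on $B(z,2D)$. If $z'$ lies in the same row as $z$, at distance at most $D$, then $v(z')\le D^{C_1}v(z)$, where $C_1$ depends only on $K$.*

*Proof.* Let $h(w)$ be the probability that the walk from $w$, not stopped at the origin, hits $z'$ before leaving $B(z,2D)$. Optional stopping gives $v(z)\ge h(z)v(z')$.

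Follow the segment from $z'$ to $z$. Within distance $3$ of $z'$, we have $h\ge(4K)^{-3}$. If $w$ is on the segment at distance $t\ge3$ from $z'$, then $h$ is harmonic on $B(w,t-1)$. By Theorem 2.6, $h\ge h(w)/H$ at the next $\lfloor(t-1)/2\rfloor$ points. Each such step multiplies the distance from $z'$ by at least $5/4$. After $O(\log D)$ steps we obtain $h(z)\ge D^{-C_1}$. ∎

## 3 Lower Bounds

### 3.1 Striped Environments

An edge $e$ has *scale* $k$ if $2^k\le|e|<2^{k+1}$. A *striped environment* is specified by three parameters at each scale:

- an integer *period* $\ell\ge2$;
- a rational *amplitude* $0<\delta\le1/2$;
- a *pattern* $\beta:\{0,\dots,\ell-1\}\to\{0,1\}$ with $\beta(0)=0$.

For $j\ge0$, put $\rho(j)=1-\delta\,\beta(j\bmod\ell)$. An edge of this scale along which one coordinate changes in absolute value from $j$ to $j+1$ gets weight $1/\rho(j)$. The four edges at the origin get weight $1$.

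All weights lie in $[1,2]$, and the environment is invariant under the eight symmetries of the square. All edges between $S_n$ and $S_{n+1}$ have a common weight $c_n$. For a certificate $V$, define

$$m(n)=\min_{S_n}V,\qquad s(n)=c_n\bigl(m(n+1)-m(n)\bigr).$$

**Lemma 3.1.** *In a striped environment, the sequence $s(n)$ is positive and non-increasing, and $\sum_n s(n)=\infty$.*

*Proof.* Let $n\ge1$, and let $z$ minimize $V$ on $S_n$. Two neighbors of $z$ lie in $S_n$ and contribute nonnegative terms to $LV(z)$. If $z$ is not a corner, the other two lie in $S_{n-1}$ and $S_{n+1}$, so

$$0\ge LV(z)\ge s(n)-s(n-1).$$

If $z$ is a corner, both lie in $S_{n+1}$, so $0\ge2s(n)$.

In either case, $s(n)\le\max(s(n-1),0)$. If some $s(n)$ were nonpositive, all later terms would be too, and $m$ would be bounded. But $m(n)\to\infty$, because $V$ has finite sublevel sets. Hence all terms are positive, the corner case never occurs, and $s$ is non-increasing. Finally, $s(n)\ge m(n+1)-m(n)$, so the sum diverges. ∎

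Write $R=2^k$. For an integer $p\ge2$, say that $V$ is *$p$-regular at scale $k$* if

$$2^{-p}\le s(2R)\le s(R)\le2^p .$$

### 3.2 The Reading Lemma

Fix a scale $k$ with parameters $\ell,\delta,\beta$. We want to recover the prefix sums

$$\Sigma(j)=\sum_{i<j}\beta(i)\qquad(0\le j\le\ell).$$

A *probe* consists of a symmetry $g$ of the square and a point $(x,y)\in B(0,2R)$. Let $b$ be the least multiple of $\ell$ with $b\ge x$, and put $V_j=V(g(b+j,y))$. The probe's *reading at $j$* is the integer nearest to

$$\frac1\delta\left(j-\frac{V_j-V_0}{V_1-V_0}\right),$$

or $0$ if the denominator vanishes. A probe is *faithful* if its reading equals $\Sigma(j)$ for every $0\le j\le\ell$, even when each value of $V$ is supplied with an error of up to $2^{-p-k}$.

**Lemma 3.2 (Reading Lemma).** *There are absolute constants $C_0\geq 1$ and $\epsilon_0>0$ with the following property. Let $V$ be a certificate for a striped environment. If $V$ is $p$-regular at scale $k$ and*

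$$\delta R\ge(p\ell)^{C_0},\tag{2}$$

*then a uniformly random probe is faithful with probability at least $\epsilon_0/p^2$.*

The proof first finds a large box on which $V$ lies almost above a tilted plane. It then finds many points of the box at which a shallow paraboloid touches $V$ from below. Near such a point, the supermartingale inequality prevents $V$ from rising far above the paraboloid.

*Proof.* Let $X:\mathbb Z\to\mathbb R$ be the odd function with $X(n)=\sum_{0\le j<n}\rho(j)$ for $n\ge0$, where $\rho$ belongs to scale $k$. Its increments lie in $[1/2,1]$. At a point $(x,y)$ whose four edges have scale $k$, direct calculation gives, for every real $t$,

$$L\,X(x)=0,\qquad L\,(X(x)-t)^2=X(x+1)-X(x-1)\in[1,2].\tag{3}$$

The same identities hold for $y$.

*Step 1: A tilted plane.* Let $N$ be the power of two in $[512p,1024p)$, and put $W=R/(4N)$. Then $W>R/(4096p)$. If $C_0$ is large enough, (2) ensures that $W$ is a power of two with $W\ge16\ell$.

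Divide $[R,2R]$ into $N$ intervals of length $4W$. Over the whole range, $s$ drops by a factor of at most $2^{2p}$. On one of the intervals, it therefore drops by a factor of at most $2^{1/256}\le1+1/256$. Let $n_0$ be the midpoint of this interval, and put $\bar s=s(n_0)$. Since $m(n+1)-m(n)=s(n)(X(n+1)-X(n))$ for $R\le n<2R$, we have

$$m(x)\ge m(n_0)+\bar s\,\bigl(X(x)-X(n_0)\bigr)-\frac{\bar sW}{256}\qquad(|x-n_0|\le W).\tag{4}$$

Let $z_0$ minimize $V$ on $S_{n_0}$. After applying a symmetry, which we take as the symmetry of our probes, we may assume that $z_0=(n_0,y_0)$. Let $B=B(z_0,W)$. Every edge incident to $B$ has scale $k$. For $z=(x,y)\in B$, put

$$\xi(z)=\bigl(X(x)-X(n_0),\;X(y)-X(y_0)\bigr),\qquad w(z)=V(z)-V(z_0)-\bar s\,\xi_1(z).$$

We have $V(z)\ge m(|z|)\ge m(x)$, because $m$ is increasing. Together with (3) and (4), this gives

$$w(z_0)=0,\qquad w\ge-\frac{\bar sW}{256}\ \text{ on }B,\qquad Lw\le0\ \text{ on }B .$$

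*Step 2: Many contact points.* Put $\lambda=\bar s/(4W)$. For each $a\in\mathbb Z^2$ with $|a|\le W/16$, define

$$u_a=w+\lambda\,\|\xi-a\|_2^2 ,$$

and let $z_a$ minimize $u_a$ on $B$. By (3), $Lu_a\le4\lambda$ on $B$.

At $z_0$, we have $u_a(z_0)\le2\lambda(W/16)^2=2\bar sW/1024$. If $z\in B$ and $|z-z_0|\ge W/2$, then $|\xi(z)|\ge W/4$, so

$$u_a(z)\ge-\frac{\bar sW}{256}+\lambda\Bigl(\frac{3W}{16}\Bigr)^2=\frac{5\bar sW}{1024}.$$

Hence $|z_a-z_0|<W/2$.

All four terms of $Lu_a(z_a)$ are nonnegative, and the weights are at least $1$. Thus $u_a$ increases by an amount in $[0,4\lambda]$ from $z_a$ to any neighbor. Suppose that $z_a=z_{a'}$. Up to an additive constant, $u_a-u_{a'}$ equals $-2\lambda\,(a-a')\cdot\xi$. A step in direction $i$ changes this function by at least $\lambda|a_i-a_i'|$ in absolute value. It follows that $|a-a'|\le4$.

Each point therefore equals $z_a$ for at most $25$ vectors $a$, and there are at least $W^2/1600$ distinct points $z_a$. They lie in $B(0,2R)$. There are at most $200R^2$ probes in total, so these points account for a fraction at least $\epsilon_0/p^2$ of the probes. It remains to show that each of them is faithful.

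*Step 3: Flatness at a contact point.* Fix $a$, and write $z=z_a=(x,y)$ and $u=u_a$. On $B(z,4\ell+1)\subseteq B$, consider

$$v=u-u(z)+2\lambda\bigl(50\ell^2-\|\xi-\xi(z)\|_2^2\bigr).$$

On this box, $v\ge u-u(z)\ge0$. By (3), $Lv\le4\lambda-4\lambda=0$. Moreover, $v(z)=100\lambda\ell^2$. Lemma 2.7 with $D=2\ell$ and $K=2$ gives

$$0\le u(x+i,y)-u(z)\le100\lambda\ell^2(2\ell)^{C_1}\qquad(0\le i\le2\ell).\tag{5}$$

Put $\tau_i=X(x+i)-X(x)$ and $s'=\bar s-2\lambda(\xi_1(z)-a_1)$. Since $|\xi_1(z)-a_1|\le W$, we have $s'\ge\bar s/2=2\lambda W$. Expanding the definition of $u$ gives

$$V(x+i,y)-V(z)=s'\tau_i-\lambda\tau_i^2+\bigl(u(x+i,y)-u(z)\bigr).$$

The permitted error $2^{-p-k}$ is at most $\lambda$, because $\bar s\ge2^{-p}$ and $4W\le R$. By (5), the supplied value of $V(x+i,y)$ is therefore within $\lambda\ell^{C_2}$ of $V(z)+s'\tau_i$, for an absolute constant $C_2$.

*Step 4: The reading.* Put $\zeta=\ell^{C_2}/(2W)$. Since $b$ is a positive multiple of $\ell$, we have $X(b+j)-X(b)=j-\delta\Sigma(j)$. Also $0\le b+j-x\le2\ell$. Step 3 shows that the supplied values satisfy

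$$\left|\frac{V_j-V_0}{s'}-\bigl(j-\delta\Sigma(j)\bigr)\right|\le2\zeta\qquad(0\le j\le\ell).$$

For $j=1$, the expression $j-\delta\Sigma(j)$ equals $1$, because $\beta(0)=0$. If $C_0$ is large enough, (2) gives $8\ell\zeta<\delta/2$. Dividing the two estimates yields

$$\left|\frac{V_j-V_0}{V_1-V_0}-\bigl(j-\delta\Sigma(j)\bigr)\right|\le\frac{2\zeta(1+\ell)}{1-2\zeta}\le8\ell\zeta<\frac\delta2 .$$

The reading is thus $\Sigma(j)$. ∎

### 3.3 Counting with a Certificate

Fix a paddable binary encoding of Boolean formulas in which a formula of length $d$ has at most $d$ variables. Strings that encode no formula are treated as false. At each scale $k\ge2$, put

$$d=\lfloor k^{1/3}\rfloor,\qquad\ell=2^{2d+1},\qquad\delta=2^{\lfloor\sqrt k\rfloor-k}.$$

The first half of the pattern is zero. For $0\le\varphi,u<2^d$, set $\beta(2^{2d}+2^d\varphi+u)=1$ exactly when the $d$-bit assignment $u$ satisfies the formula with $d$-bit code $\varphi$. Scales $0$ and $1$ have zero patterns. Call the resulting environment $c^\star$.

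Computing a weight requires evaluating one formula on one assignment, so $c^\star$ is efficient. Moreover,

$$0\le c^\star(e)-1\le2\delta=|e|^{-1+o(1)} .$$

Thus $c^\star$ is $\alpha$-close for every $\alpha<1$. At scale $k$, the model count of any formula of length at most $d$ is a difference of two prefix sums, divided by a known power of two.

The sum-check protocol has an honest prover in $\mathsf{FP}^{\#\mathsf P}$. We use it in the following form.

**Theorem 3.3 (Lund et al. [10]).** *There are a strictly increasing integer polynomial $P$ and a randomized algorithm with the following properties. Given a formula of length $n$ and an integer $t$, the algorithm runs in time polynomial in $n$ and $t$. It asks for the model counts of formulas of length at most $P(n)$, and then outputs a number or "fail". If all answers are correct, it outputs the model count of its input. Whatever the answers, it outputs a wrong number with probability at most $2^{-t}$.*

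**Theorem 3.4 (Hardness).** *Let $V$ be any certificate for $c^\star$.*

1. *If $V$ is short, then $\mathsf P^{\#\mathsf P}\subseteq\mathsf{BPP}^V$.*
2. *In general, suppose that an oracle returns $V(z)$ to any requested number of binary places. With this oracle, a bounded-error polynomial-time algorithm solves $\#\mathsf{SAT}$ on all formulas of infinitely many lengths.*

*Proof.* Fix a polynomial $p(k)\ge2$. For all large $k$, condition (2) holds, since $\delta R=2^{\lfloor\sqrt k\rfloor}$ and $p\ell=2^{O(k^{1/3})}$.

On a formula of length $n$, the algorithm tries every scale $k$ from $P(n)^3$ to $P(n+1)^3$. At each scale, it draws $\lceil3p(k)^2/\epsilon_0\rceil$ independent probes. For each probe, it runs the algorithm of Theorem 3.3 and answers its questions from the probe's readings. This is possible because $d\ge P(n)$. It outputs the first number obtained.

There are polynomially many runs, so we can choose $t$ to make the total probability of a wrong number at most $1/10$. A faithful probe answers every question correctly. Suppose that $n$ is large and that $V$ is $p(k)$-regular at one of the scales tried. By Lemma 3.2, some probe is faithful with probability at least $1-e^{-3}$. The output is then correct with probability greater than $2/3$.

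If $V$ is short, then $s(R)$ and $s(2R)$ are positive rationals of bit-length polynomial in $k$. For a suitable polynomial $p$, the certificate is therefore $p(k)$-regular at every scale. The finitely many small inputs can be handled by a table. This proves (1).

For (2), Lemma 3.1 implies that $s(n)\ge n^{-2}$ for infinitely many $n$. For such an $n$, choose $k$ with $2^{k+1}\le n<2^{k+2}$. Then $s(2R)\ge2^{-2k-4}$ and $s(R)\le s(0)$. Hence $V$ is $(2k+4)$-regular at infinitely many scales. Every large scale is tried for some input length, which completes the proof. ∎

The proof also works with $\delta=1/2$, giving a hard walker whose weights are all $1$ or $2$.

### 3.4 Black-Box Certificates

A reusable termination proof would treat $c$ as an uninterpreted function and describe $V$ in terms of it. For such descriptions, the lower bound needs no complexity assumption.

**Theorem 3.5.** *For every $0\le\alpha<1$ there is an $\eta>0$ for which the following is impossible. A deterministic algorithm with oracle access to $c$ outputs a rational $V^c(z)$ in $O((1+|z|)^\eta)$ steps, uniformly in $c$, and $V^c$ is a certificate for every environment satisfying*

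$$1\le c(e)\le1+(1+|e|)^{-\alpha}.$$

*This remains true if only finitely many weights may differ from $1$.*

*Proof.* Put $\kappa=(1-\alpha)/(4C_0)$ and $\eta=\kappa/5$, and suppose that such an algorithm exists. Take a large $k$, and use zero patterns at all other scales. At scale $k$, put

$$\delta=2^{-\lceil\alpha(k+1)\rceil-1},\qquad\ell=2^{\lfloor\kappa k\rfloor},$$

and choose $\beta(1),\dots,\beta(\ell-1)$ uniformly at random. Every resulting environment satisfies the required bound, and $\delta\ge R^{-\alpha}/8$.

The running time bounds the length of the output. Hence $V^c$ is $p$-regular at scale $k$ for some $p=O(R^\eta)$ independent of the pattern. Condition (2) holds for large $k$. By Lemma 3.2, the reading of a random probe at $j=\ell$ equals $\Sigma(\ell)$ with probability $\Omega(R^{-2\kappa/5})$.

This reading uses three values of $V^c$, so it inspects $O(R^\eta)=o(\ell)$ bits of the pattern. Conditional on the probe and the inspected bits, at least $\ell/2$ bits remain independent and uniform. Their sum takes any given value with probability $O(\ell^{-1/2})=O(R^{-\kappa/2})$. For large $k$, the two bounds contradict each other. ∎

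## 4 Upper Bounds

### 4.1 From Approximations to Certificates

Both of our constructions produce a real function that is strictly superharmonic far from the origin. The next lemma turns such a function into an exact rational certificate.

**Lemma 4.1.** *Suppose that $\Phi(z)\to\infty$ as $|z|\to\infty$, and that $L\Phi(z)\le-|z|^{-4}/16$ for all but finitely many $z$. Suppose also that a rational $\Phi'(z)$ within $(1+|z|)^{-5}$ of $\Phi(z)$ is computable in polynomial time, possibly with an oracle. Then some certificate is computable in polynomial time with the same oracle.*

*Proof.* The approximation changes $L\Phi(z)$ by $O(|z|^{-5})$. We can therefore choose $n_0\geq1$ such that $L\Phi'(z)\le0$ and $\Phi'(z)>\Phi'(0)$ whenever $\|z\|_1>n_0$. Put $\theta=1/(4K)$ and

$$h(z)=1-\theta^{\min(\|z\|_1,\,n_0)} .$$

If $1\le n=\|z\|_1\le n_0$, then some neighbor has norm $n-1$, and at most three have norm $n+1$. Thus

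$$Lh(z)\le\theta^{n-1}(1-\theta)(3K\theta-1)<0 .$$

If $\|z\|_1>n_0$, then $Lh(z)=0$. Also $h(0)=0$, and $h>0$ elsewhere. For a sufficiently large integer $A$, the function $\Phi'-\Phi'(0)+Ah$ is a certificate. ∎

*Remark.* A repair near the origin is needed even for unit weights. The arXiv version of [12] uses the function $\sqrt{\ln(1+\|z\|_2)}$. Its value at $(1,1)$ is below $0.94$, while its mean over the four neighbors exceeds $0.95$. The function does satisfy the hypotheses of Lemma 4.1, so this defect is harmless.

### 4.2 Weights Close to One

**Theorem 4.2.** *Every efficient $1$-close environment has a certificate computable in polynomial time.*

The perturbation can outweigh the slack of a radial function at an individual point. However, its effect is the divergence of a small flow, and such terms largely cancel under averaging. A polylogarithmic amount of averaging is enough.

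*Proof.* Write $r=\|z\|_2$. Let $\Delta$ be the Laplacian for unit weights, and put $M=L-\Delta$. Define $F(z)=\ln\ln r$ for $r\ge3$, and $F(z)=0$ otherwise. Taylor's theorem gives

$$\Delta F(z)=-\frac1{r^2\ln^2r}+O(r^{-4}).$$

Let $g=MF$. Then $g(z)=\sum_{z'\sim z}J(z,z')$, where

$$J(z,z')=\bigl(c(z,z')-1\bigr)\bigl(F(z')-F(z)\bigr).$$

The function $J$ is antisymmetric, and $J(z,z')=O(r^{-2})$.

Let $Q=I+\Delta/8$ be the transition operator of the lazy symmetric walk, with $t$-step probabilities $q_t$. We use the standard bound

$$\sum_{w\sim w'}|q_t(z,w)-q_t(z,w')|=O(t^{-1/2}).$$

It follows by conditioning on the number of steps along each axis, since a binomial distribution with $2n$ fair trials is within $O((n+1)^{-1/2})$ of its unit shift in total variation. For $1\le t\le r/4$, summation by parts gives

$$Q^tg(z)=\sum_{\{w,w'\}}J(w,w')\bigl(q_t(z,w)-q_t(z,w')\bigr)=O(r^{-2}t^{-1/2}).\tag{6}$$

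For an integer $T\ge0$, put $\chi_T=\frac18\sum_{t<T}Q^tg$. Telescoping gives $\Delta\chi_T=Q^Tg-g$.

Choose a polynomial-time computable integer $T(z)\ge0$ within $1$ of $\ln^5r$ for $r\ge3$, and put $T(z)=0$ otherwise. Define $\chi(z)=\chi_{T(z)}(z)$. Far from the origin, $T$ differs by at most $3$ between neighbors. By (6), replacing $\chi(z')$ with $\chi_{T(z)}(z')$ at a neighbor $z'$ of $z$ changes it by $O(r^{-2}\ln^{-5/2}r)$. Applying (6) once more, we obtain

$$\Delta\chi(z)=-g(z)+O(r^{-2}\ln^{-5/2}r).$$

We also have $\chi(z)=O(r^{-2}\ln^5r)$, and hence $M\chi(z)=O(r^{-3}\ln^5r)$. For $\Phi=F+\chi$, it follows that

$$L\Phi=\Delta F+g+\Delta\chi+M\chi=-\frac{1+o(1)}{r^2\ln^2r}.$$

Clearly $\Phi\to\infty$. The value $\Phi(z)$ depends only on the weights and values of $F$ within distance $T(z)+1$ of $z$. Dynamic programming therefore approximates it to the required precision in polynomial time. Lemma 4.1 applies. ∎

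### 4.3 Arbitrary Bounded Weights

**Theorem 4.3.** *Every efficient environment has a certificate in $\mathsf{FP}^{\#\mathsf P}$.*

*Proof.* We construct $\Phi$ as a limit of solutions on finite tori, and then show how to approximate it.

*The finite problems.* For $|z|=n\ge1$, put

$$f(z)=\frac{n^{-2}-(n+1)^{-2}}{8n},$$

and let $f(0)=0$. Then $f(z)\ge|z|^{-4}/16$ for $z\ne0$, and the mass of $f$ on $B(0,N)$ is $1-(N+1)^{-2}$.

For $N\geq2$ a power of two, turn $B(0,N)$ into a torus by adding wrap-around edges of weight $1$. Call its Laplacian $L_N$. Let $\nu_N$ be the restriction of $f$ to the torus, with an additional mass $1+(N+1)^{-2}$ at $(N,N)$. Its total mass is $2$.

For a vertex $w\ne0$, let $g_{N,w}$ solve $L_Ng_{N,w}=\mathbf 1_0-\mathbf 1_w$ with $g_{N,w}(0)=0$. By the maximum principle, its values lie between $0$ and the effective resistance from $0$ to $w$. By Rayleigh monotonicity and the standard estimate for a square grid, this resistance is $O(\log N)$. Hence $u_N=\sum_{w\neq0}\nu_N(w)\,g_{N,w}$ satisfies

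$$L_Nu_N=2\cdot\mathbf 1_0-\nu_N,\qquad u_N(0)=0,\qquad0\le g_{N,(N,N)}\le u_N=O(\log N).$$

*The limit.* The difference $u_{2N}-u_N$ is harmonic on $B(0,N-1)$ and vanishes at the origin. Summing (1) over successive doublings shows that $u_N$ converges pointwise to a function $\Phi$, with

$$|\Phi(z)-u_N(z)|=O\bigl((|z|/N)^\gamma\log N\bigr)\qquad(|z|<N).\tag{7}$$

Away from the origin, $L\Phi=-f$.

The same argument shows that $g_{N,(N,N)}$ converges to a function $\psi$ with $0\le\psi\le\Phi$, $\psi(0)=0$ and $L\psi=\mathbf 1_0$. If $\psi$ were bounded, optional stopping and Lemma 2.2 would make it identically zero, contradicting $L\psi(0)=1$. By the maximum principle, $\max_{S_n}\psi$ is non-decreasing, so it tends to infinity. A bounded number of applications of Theorem 2.6 around $S_n$ gives $\min_{S_n}\psi=\Omega(\max_{S_n}\psi)$. Thus $\Phi\to\infty$.

*The computation.* Given $z$, choose $N=(2+|z|)^{O(1)}$ so that the error in (7) is at most $(1+|z|)^{-5}/2$. It remains to approximate $u_N(z)$ with the same error.

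Let $A=-L_N$, and let $A_0$ be the corresponding operator for unit weights. As quadratic forms, $A_0\le A\le KA_0$. On functions of mean zero, $A_0$ has the inverse

$$G(w,w')=\frac1{(2N+1)^2}\sum_{\omega\ne0}\frac{\cos\bigl(\omega\cdot(w-w')\bigr)}{4-2\cos\omega_1-2\cos\omega_2},$$

where $\omega$ ranges over $\frac{2\pi}{2N+1}\{0,\dots,2N\}^2$. On this space, $I-GA/K$ is self-adjoint for the inner product defined by $A_0$, and its spectrum lies in $[0,1-1/K]$. Therefore, up to an additive constant,

$$u_N=\frac1K\sum_{t\ge0}\Bigl(I-\frac{GA}K\Bigr)^tG\,(\nu_N-2\cdot\mathbf 1_0).\tag{8}$$

The nonzero eigenvalues of $A_0$ lie between $\Omega(N^{-2})$ and $8$. Thus $O(\log N)$ terms of (8) suffice for any prescribed inverse-polynomial error in $N$.

Expand the matrix products and the Fourier sums in these terms. The result is a sum indexed by $O(\log N)$ vertices, frequencies and binary choices, so it has $2^{O(\log^2N)}$ summands. Each summand is a product of $O(\log N)$ factors of magnitude $N^{O(1)}$. Each can be approximated to $O(\log^2N)$ binary places in time polynomial in $\log N$.

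After rounding and scaling, we have a sum of polynomial-time computable integers over indices of polynomial length. Its positive and negative parts are $\#\mathsf P$ functions. Evaluating this sum at $z$ and at $0$, and subtracting, gives the required approximation of $u_N(z)$. Lemma 4.1 completes the proof. ∎

## 5 Discussion: The Cost of Completeness

The upper and lower bounds combine into a dichotomy.

**Corollary 5.1.** *Fix $\alpha\ge0$, and consider the walkers in efficient $\alpha$-close environments.*

1. *If $\alpha\ge1$, each has a certificate computable in polynomial time.*
2. *If $\alpha<1$, they all have rational certificates computable in bounded-error polynomial time if and only if $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$.*

*Proof.* Part (1) is Theorem 4.2. A certificate computable in bounded-error polynomial time is short, so Theorem 3.4 gives the forward implication in (2). Theorem 4.3 gives the converse. ∎

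By Toda's theorem [18], a polynomial-time certificate for the single walker $c^\star$ would collapse the polynomial hierarchy to $\mathsf{BPP}$.

*Supermartingales and Energy.* Lemma 2.2 proves termination for all of our walkers with one explicit function. Its hypothesis is a bound on a sum, and that bound survives bounded changes to the weights. The Martingale Rule requires an inequality at every point, and the Reading Lemma shows that these inequalities force the certificate to record sums of the weights. For reversible programs, a rule based on energy can therefore have a simple certificate where every supermartingale certificate is hard to evaluate.

*Scope.* Our lower bounds apply to the Martingale Rule and to the rule of McIver et al., for certificates defined on the walker's state. We do not prove corresponding bounds for families of stochastic invariants, for lexicographic certificates, or for programs extended with history variables. Our upper bound in $\mathsf{FP}^{\#\mathsf P}$ needs weights bounded away from zero. It leaves open the cost of certificates for a walker in a maze, where edges may be absent.
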